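# Limit Sets of High-Order Algorithms for Pareto-Front Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the Pareto front is recovered by HOP, the algorithm of Cristofari, De Santis, Lucidi and Liuzzi that updates a set of nondominated points with regularized models of order $p$. Its known guarantees concern stationarity only, and its set grows only through rejected trial points. We show that the cases $p\ge2$ and $p=1$ behave in opposite ways. For $p\ge 2$, the limit set is finite on every strongly convex problem. On smooth nonconvex problems with $m$ objectives, after almost every linear perturbation, its image has Hausdorff dimension at most $m-2$. For $p=1$, a single starting point can generate an $(m-1)$-dimensional part of the front. For every $m$, we give parameters and an open class of problems for which only an arbitrarily thin border of the front can be missed. For $m=2$, an explicit curvature condition forces the recovery of a whole arc, at a linear rate under a nonresonance condition. In the latter case, making all points $\epsilon$-stationary takes $\Omega(\epsilon^{-2})$ evaluations, against $\mathcal O(\log\log(1/\epsilon))$ for $p\ge2$.

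**MSC2000 subject classifications.** 90C29. 90C30. 65K05.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}F(x):=(f_1(x),\dots,f_m(x))^T,\qquad m\ge2,$$
whose Pareto front typically has dimension $m-1$.

Classical descent methods [2] return one Pareto-stationary point. A-posteriori methods maintain a set $X_k$ of nondominated points, with the aim of approximating the front. Their recent theory [1, 3, 4, 5] bounds the work needed to make some or all of these points nearly stationary. In particular, Algorithm HOP [1] uses regularized models of order $p$ and has an $\mathcal O(\epsilon^{-m(p+1)/p})$ iteration bound, which improves with $p$.

A set consisting of one point can meet such guarantees, so they say nothing about coverage. For HOP, it is not evident that the set spreads at all. Every step is designed to decrease all the objectives, and there is no exploration phase. The set grows only when a model mispredicts and the rejected trial point is stored nonetheless. We therefore ask: *can rejected trial points alone reconstruct a piece of the Pareto front?* We prove that they can for $p=1$, and that generically they cannot for $p\ge2$.

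The closest earlier discussion is in [6], which explains why Front Steepest Descent may leave holes and shows numerically that modified exploration steps fill them. Coverage theorems are known for stochastic methods that eventually sample every region [7]. For single-point Newton and cubic methods, superlinear convergence and eventual acceptance of the steps are studied in [8, 9, 10], and our Lemma 2 adapts that reasoning. For $p\ge3$, however, rejections may persist even near a nondegenerate minimizer [11]. Our mechanism for $p=1$ resembles the drift of unstable gradient descent along a manifold of minimizers [12]. We know of no earlier result on the size of the limit set of HOP.

### 1.1 Main Contributions

1. For $p\ge2$, the limit set is finite if the objectives are strongly convex (Theorem 1). For generic nonconvex objectives, its image has dimension at most $m-2$ (Theorem 2). These results hold for all parameters and all finite starting sets.
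2. For $p=1$ and any $m$, a suitable initialization of the regularization parameters recovers almost the entire front from one point, on an open class of problems (Theorem 3).
3. For $p=1$ and $m=2$, no special initialization rule is needed where the weighted curvature is large compared with that of one objective and with the initial parameters (Theorem 4). Under a nonresonance condition, the holes close at a linear rate and $|X_k|$ grows exponentially (Theorem 5).

### 1.2 Notation and contents

Vector inequalities and the positive part $u_+$ are understood componentwise. A point $x$ dominates $y$ if $F(x)\le F(y)$ and $F(x)\ne F(y)$. We write $\mathbf 1$ for the all-ones vector, $e_i$ for the coordinate vectors, $\Sigma$ for the unit simplex of $\mathbb R^m$, $J(x)$ for the Jacobian of $F$, and $f_\lambda:=\lambda^TF$. The positive constants $c,C$ may change from line to line. Like the constants in $\mathcal O$ and $\Omega$, they may depend on the problem and on the run.

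Section 2 recalls HOP and defines its limit set. Sections 3 and 4 treat $p\ge2$ and $p=1$. Section 5 gives an example, and Section 6 concludes.

## 2 Preliminaries

Let $\theta(x)$ be the least-norm minimizer of $\|J(x)^T\theta\|$ over $\Sigma$. The steepest descent direction $v(x):=-J(x)^T\theta(x)$ is continuous in $x$ [2]. The point $x$ is *stationary* if $v(x)=0$, that is, if the multiplier set $\Lambda(x):=\{\lambda\in\Sigma:J(x)^T\lambda=0\}$ is nonempty.

Given $x$ and $\sigma\in(0,\infty)^m$, the regularized model is
$$M(s):=\max_iM_i(s),\qquad M_i(s):=\sum_{j=1}^p\frac1{j!}\nabla^jf_i(x)[s]^j+\frac{\sigma_i}{p!}\|s\|^{p+1}.$$
Fix $\eta,\delta\in(0,1)$ and vectors $0<\sigma_l\le\sigma_u$. We use the version of HOP with exact model minimization [1, Section 4.1].

**Regularized Search RS$(x,X)$.** Set $Y=X$, pick an initial vector $\sigma\in[\sigma_l,\sigma_u]$, and repeat the following steps.

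1. Compute a global minimizer $s$ of $M$ and set $r:=\eta\|s\|^{p+1}\sigma/p!$.
2. For each $i$, test whether $f_i(x+s)\le f_i(x)-r_i$. If all the tests are passed, *accept*: add $x+s$ to $Y$ and return $Y$.
3. Otherwise *reject*, but add $x+s$ to $Y$ if $F(x+s)\not>F(y)-r$ for all $y\in Y$.
4. Divide $\sigma_i$ by $\delta$ for each $i$ whose test failed.

**Algorithm HOP.** At iteration $k$, call RS$(x,X_k)$ for every nonstationary $x\in X_k$. Let $X_{k+1}$ consist of the nondominated points in the union of $X_k$ and the returned sets.

If all points become stationary, the sequence $X_k$ stays constant. The following assumption is in force throughout.

**Assumption 1.** Each $\nabla^pf_i$ is Lipschitz continuous with constant $L_i$. The set $X_0$ is finite, nonempty and mutually nondominated, and $\bigcup_kX_k$ is bounded.

Boundedness is automatic when the $f_i$ have bounded sublevel sets, since no point of $X_k$ is dominated by a point of $X_0$.

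Since $M_i(s)\le0$, Taylor's theorem gives $f_i(x+s)-f_i(x)\le(L_i-\sigma_i)\|s\|^{p+1}/p!$. Thus test $i$ is passed whenever $\sigma_i\ge L_i/(1-\eta)$. Consequently each call of RS has a bounded number of steps, and the closure $\mathcal S$ of the set of vectors $\sigma$ used in the run is a compact subset of $(0,\infty)^m$.

A *trial* is a triple $(x,\sigma,s)$ with $x$ nonstationary, $\sigma\in\mathcal S$ and $s$ a global minimizer of $M$. Every trial has $M(s)<0$, and hence $s\ne0$.

**Proposition 1** ([1, Sections 3 and 4.1]). *There is $C_0$ such that every trial satisfies $\|v(x+s)\|\le C_0\|s\|^p$. Moreover, every trial has a multiplier $\xi\in\Sigma$ with*
$$\sum_i\xi_i\nabla M_i(s)=0,\qquad \xi_i\,(M_i(s)-M(s))=0\quad\text{for all } i.\tag{1}$$

A nonstationary point is dominated by its accepted trial point. So each $y\in X_{k+1}$ is either a stationary point of $X_k$, which we regard as its own *parent*, or a stored trial point $x+s$, whose parent is $x$. If several parents are possible, we fix one. Let $\Delta_k$ be the largest distance from a point of $X_{k+1}$ to its parent, and let $V_k:=\max_{x\in X_k}\|v(x)\|$.

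**Lemma 1.**

(i) *If $y\in X_k$, every later set contains a point $y'$ with $F(y')\le F(y)$.*

(ii) *For every trial made at iteration $k$, some $y\in X_{k+1}$ satisfies $F(y)\le F(x+s)+r$. For an accepted trial, $r$ can be omitted.*

(iii) *$\Delta_k\to0$ and $V_{k+1}\le C_0\Delta_k^p$.*

*Proof.* Every point $y$ of a finite set admits a nondominated point $y'$ of that set with $F(y')\le F(y)$. This gives (i). It also gives (ii), because a trial point is either stored or satisfies $F(y)<F(x+s)+r$ for some $y\in Y$.

For (iii), we use a packing form of the hypervolume argument of [1, 3]. Let $y=x+s$ be stored at iteration $k$. For each $z\in X_k$ there is an index $i$ with $f_i(y)\le f_i(z)-r_i$. This is step 3 if the trial was rejected. If it was accepted, it holds because $z$ does not dominate $x$. By (i), the same is true for all $z\in X_0\cup\dots\cup X_k$.

If $\Delta_k\ge\epsilon>0$ infinitely often, the bounded set $F(\bigcup_kX_k)$ would therefore contain infinitely many points at mutual distance at least $c\epsilon^{p+1}$. This is impossible. The bound on $V_{k+1}$ follows from Proposition 1. ∎

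**Definition 1** (Limit set). $X_\infty$ is the set of all cluster points of sequences $x_k\in X_k$.

The set $X_\infty$ is nonempty and compact, and $\max_{x\in X_k}\operatorname{dist}(x,X_\infty)\to0$. By Lemma 1, its points are stationary, and for each $x_0\in X_0$ it contains a point $y$ with $F(y)\le F(x_0)$.

## 3 High-order regularized models

In this section, $p\ge2$.

**Definition 2** (Strict point). A stationary point $x^*$ is *strict* if $d^T\nabla^2f_\lambda(x^*)d>0$ for all $\lambda\in\Lambda(x^*)$ and all $d\ne0$ with $J(x^*)d\le0$.

Near a strict point, long steps may still be rejected, but by Lemma 1 they eventually stop entering $X_k$. The next result deals with the short ones.

**Lemma 2.** *If $x^*$ is strict, there are $\rho,C_1>0$ such that every trial with $\|x-x^*\|\le\rho$ and $\|s\|\le\rho$ is accepted and satisfies $\|s\|\le C_1\|v(x)\|$.*

*Proof.* Otherwise there is a sequence of trials with $x\to x^*$ and $s\to0$ along which either every trial is rejected or $\|v(x)\|/\|s\|\to0$. Passing to a subsequence, assume that $s/\|s\|\to d$ and that $\xi$ and $\theta(x)$ converge. Both limits belong to $\Lambda(x^*)$, and $M_i(s)\le0$ implies $J(x^*)d\le0$. By (1) and strictness, eventually
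$$M(s)=\sum_i\xi_i\bigl(M_i(s)-\nabla M_i(s)^Ts\bigr)=-\tfrac12s^T\nabla^2f_\xi(x)s+\mathcal O(\|s\|^3)\le-c\|s\|^2 .$$
Hence $f_i(x+s)-f_i(x)+r_i\le M(s)+\mathcal O(\|s\|^3)<0$, and the trial is accepted. Strictness also gives
$$0\ge\sum_i\theta_i(x)M_i(s)\ge-\|v(x)\|\|s\|+c\|s\|^2.$$
Both alternatives are thus excluded. ∎

**Theorem 1.** *Let $p\ge2$. Every strict point of $X_\infty$ is isolated in $X_\infty$. Suppose that all points of $X_\infty$ are strict, as happens when the $f_i$ are strongly convex. Then $X_\infty$ is finite, $|X_k|$ is eventually constant, and $V_k\le\epsilon$ is reached after $\mathcal O(\log\log(1/\epsilon))$ evaluations.*

*Proof.* Let $x^*\in X_\infty$ be strict, and let $B$ be the closed ball around $x^*$ with the radius $\rho$ of Lemma 2. Choose $K$ so that $\Delta_k\le\rho/4$ and $C_0C_1\Delta_k^{p-1}\le1/2$ for $k\ge K$. Each call of RS accepts exactly one trial. By Lemma 2, for $k\ge K$ each point of $X_k\cap B$ therefore has at most one child.

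Take $j>K$ and $x_j\in X_j$ with $\|x_j-x^*\|<\rho/2$. Let $x_K,\dots,x_{j-1}$ be its ancestors, and set $h_k:=\|x_{k+1}-x_k\|$. If $K<k<j$ and $x_k\in B$, then
$$h_k\le C_1\|v(x_k)\|\le C_0C_1h_{k-1}^p\le h_{k-1}/2.\tag{2}$$
If $x_l$ were the last of these ancestors outside $B$, then (2) would give $\|x_j-x_l\|\le2h_l\le\rho/2$, so that $x_l\in B$. Hence all of them lie in $B$.

Each point of $X_K\cap B$ starts a unique maximal line of descendants inside $B$, which is finite or, by (2), convergent. We have shown that these lines contain all later points at distance less than $\rho/2$ from $x^*$. So $X_\infty$ has at most $|X_K|$ points in that open ball, and $x^*$ is isolated.

If all points of $X_\infty$ are strict, then $X_\infty$ is compact and discrete, hence finite. For large $k$, the corresponding balls cover $X_k$. Then $|X_{k+1}|\le|X_k|$ and, as in (2), $\Delta_k\le C\Delta_{k-1}^p$. The cost of an iteration is therefore bounded, and Lemma 1(iii) gives the evaluation bound. ∎

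We now drop convexity, using a transversality argument in the spirit of Smale [13]. We need two forms of Sard's theorem for a $C^\infty$ map between manifolds [14, Theorem 3.4.3]. First, almost every value is regular. Second, the image of the set where the differential has rank at most $j$ has Hausdorff dimension at most $j$.

**Theorem 2.** *Let $F$ be of class $C^\infty$, and set $F^a(x):=F(x)+(a^Tx)\mathbf 1$. For almost every $a\in\mathbb R^n$ there is a set $Z\subset\mathbb R^m$, of Hausdorff dimension at most $m-2$, with the following property. For every run of HOP on $F^a$ with $p\ge2$ that satisfies Assumption 1, the set $F^a(X_\infty)\setminus Z$ is countable. In particular,*
$$\dim_HF^a(X_\infty)\le m-2.$$

*Proof.* For each nonempty $I\subseteq\{1,\dots,m\}$, let $\Sigma_I$ be the set of $\lambda\in\Sigma$ with support $I$. Almost every $a$ is a regular value of all the maps $(x,\lambda)\mapsto-\nabla f_\lambda(x)$ on $\mathbb R^n\times\Sigma_I$. Fix such an $a$ and rename $F^a$ as $F$. Then
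$$S_I:=\{(x,\lambda):\lambda\in\Sigma_I\cap\Lambda(x)\}$$
is empty or a manifold of dimension $|I|-1$. Write $S:=S_{\{1,\dots,m\}}$ and $\pi(x,\lambda):=F(x)$.

Let $Z$ be the union of the sets $\pi(S_I)$ with $|I|<m$ and the image of the points where $\pi|_S$ has rank at most $m-2$. Then $\dim_HZ\le m-2$. A subset of $\mathbb R^n$ has countably many isolated points, so it suffices to prove that every $x^*\in X_\infty$ with $F(x^*)\notin Z$ is isolated.

All multipliers at such a point are positive. Fix one, $\lambda$, and set $J:=J(x^*)$, $H:=\nabla^2f_\lambda(x^*)$ and $N:=\ker J$. Since $\lambda>0$, the inequality $Jd\le0$ implies $d\in N$. Moreover, $\ker J^T=\mathbb R\lambda$. Otherwise $\ker J^T$ would contain some $u\ne0$ with $\mathbf 1^Tu=0$, and the line $\lambda+\mathbb Ru$ would contain a multiplier with a zero entry.

The form $H$ is nonsingular on $N$. Indeed, suppose that $0\ne d\in N$ and $Hd\in N^\perp$. Then $Hd+J^Tu=0$ for some $u$, and by adding a multiple of $\lambda$ we can assume $\mathbf 1^Tu=0$. The vector $(d,u)$ is tangent to $S$, and the differential of $\pi$ maps it to $Jd=0$. This contradicts $F(x^*)\notin Z$.

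If $H$ is positive definite on $N$, then $x^*$ is strict and Theorem 1 applies. Otherwise, $d^THd<0$ for some $d\in N$. The range of $J$ is $\lambda^\perp$, so there is $d'$ with
$$\nabla f_i(x^*)^Td'=\tfrac12d^THd-\tfrac12d^T\nabla^2f_i(x^*)d\qquad\text{for all }i.$$
At $x^*$ we obtain $M_i(td+t^2d')=\frac12t^2d^THd+\mathcal O(t^3)$, uniformly in $\sigma\in\mathcal S$. Fixing a small $t>0$, we see that $\min M\le-c$ for all $x$ near $x^*$ and all $\sigma\in\mathcal S$. The steps of all trials near $x^*$ are therefore bounded away from zero.

Since $\Delta_k\to0$, there is a ball $B$ around $x^*$ in which, for large $k$, every point of $X_{k+1}$ is its own parent. Thus $X_{k+1}\cap B\subseteq X_k\cap B$, and $x^*$ is isolated. ∎

## 4 Quadratically regularized models

From now on, $p=1$.

**Assumption 2.** We have $n\ge m$. Each $f_i$ is of class $C^2$ and $\mu$-strongly convex, and $J$ has rank $m-1$ at every stationary point.

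The set $P$ of stationary points is now the Pareto set. Each of its points has a unique multiplier, and $\lambda\mapsto x(\lambda):=\operatorname{argmin}f_\lambda$ is a $C^1$ homeomorphism from $\Sigma$ onto $P$ (see also [15]). Strong convexity of $f_\lambda$ gives
$$\tfrac\mu2\|y-z\|^2\le\max_i\,(f_i(y)-f_i(z))\qquad\text{for all }z\in P,\ y\in\mathbb R^n.\tag{3}$$
If $z\in X_\infty$ and $\epsilon>0$, then by Lemma 1(i) all sufficiently late sets $X_k$ contain a point $y$ with $F(y)\le F(z)+\epsilon\mathbf 1$. By (3) and compactness, it follows that
$$X_k\to X_\infty\quad\text{in the Hausdorff distance}.\tag{4}$$

HOP makes no trials from a stationary point, so we have to exclude exact hits.

**Assumption 3.** No $X_k$ contains a point $x(\lambda)$ with $\lambda>0$.

The next result shows that this assumption holds generically. It covers constant initial vectors as a special case.

**Proposition 2.** *Let Assumption 2 hold. Suppose that, at iteration $k$, RS starts from $\sigma=\omega\,\varsigma_k(J(x))$, where the $\varsigma_k$ are fixed semialgebraic maps. For almost every $\omega>0$, Assumption 3 holds whenever $X_0$ avoids a certain Lebesgue-null set.*

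*Proof.* The minimizer of $M$ is unique and is a semialgebraic function of $(J(x),\sigma)$. Multiplying $\sigma$ by $\omega$ divides it by $\omega$. So every trial point has the form $x+h(J(x))/\omega$, where $h$ belongs to a countable family of semialgebraic maps independent of $\omega$. This family is indexed by $k$ and by the number of increases of each $\sigma_i$.

The domain of a semialgebraic map splits into finitely many $C^1$ manifolds on which the map is $C^1$ [16, Chapter 7]. Extending these pieces locally, we obtain countably many $C^1$ maps $g$ on open subsets of $\mathbb R^n$ such that every trial point has the form $x+g(x)/\omega$.

For fixed $g$ and $x$, the determinant of $I+Dg(x)/\omega$ vanishes for at most $n$ values of $\omega$. By Fubini's theorem, for almost every $\omega$ all these determinants are nonzero at almost every $x$. By the inverse function theorem, preimages of null sets under the maps $x\mapsto x+g(x)/\omega$ are then null. Since $n\ge m$, the set $P$ is null. Hence so is the set of points sent into $P$ by some finite composition of these maps. ∎

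We next describe the trials near a point $x^*=x(\lambda)$ with $\lambda>0$. Let $N:=\ker J(x^*)$, let $\Pi$ be the orthogonal projection onto $N$, and define
$$Q_i:=\tfrac12\Pi\nabla^2f_i(x^*)|_N,\qquad Q:=\sum_i\lambda_iQ_i,\qquad\bar\sigma:=\lambda^T\sigma.$$

**Lemma 3.** *Let Assumption 2 hold. For each nonstationary $x$ near $x^*$ there is a unit vector $d\in N$ such that, with $q_i:=d^TQ_id$, all trials from $x$ satisfy*
$$\|s\|=(1+o(1))\,\|v(x)\|/(2\bar\sigma),\tag{5}$$
$$f_i(x)-f_i(x+s)=(\bar\sigma+\sigma_i-q_i+o(1))\,\|s\|^2,\tag{6}$$
$$\|v(x+s)\|\ge(\|d-Qd/\bar\sigma\|-o(1))\,\|v(x)\|.\tag{7}$$
*Here $o(1)$ tends to zero as $x\to x^*$, uniformly in $\sigma\in\mathcal S$.*

*Proof.* Write $v=v(x)$ and $\theta=\theta(x)$. From $\sum_i\theta_iM_i(s)\le0$ we get $s=\mathcal O(\|v\|)$. By (1), $J(x)^T\xi=-2(\xi^T\sigma)s$. Thus $\xi$ and $\theta$ both tend to $\lambda$ and are eventually positive. All the $M_i(s)$ then equal $\sum_i\xi_iM_i(s)=-(\xi^T\sigma)\|s\|^2$, that is,
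$$\nabla f_i(x)^Ts=-(\xi^T\sigma+\sigma_i)\|s\|^2.\tag{8}$$
Optimality of $\theta>0$ similarly gives $J(x)v=-\|v\|^2\mathbf 1$. Hence $J(x^*)v/\|v\|\to0$, so $v=\|v\|(d+o(1))$ for a unit vector $d\in N$.

The vector $u:=2(\xi^T\sigma)s-v=J(x)^T(\theta-\xi)$ satisfies $\|u\|^2=(\theta-\xi)^TJ(x)u=o(\|v\|^2)$. Therefore $s=\|v\|(d+o(1))/(2\bar\sigma)$. This proves (5) and, together with (8) and Taylor's theorem, (6).

Finally, $\theta':=\theta(x+s)$ tends to $\lambda$, so
$$v(x+s)=v-J(x)^T(\theta'-\theta)-\nabla^2f_\lambda(x^*)s+o(\|v\|).$$
By Proposition 1, this implies $J(x)^T(\theta'-\theta)=\mathcal O(\|v\|)$. Since $J(x^*)^T$ is injective on $\mathbf 1^\perp$, we get $\theta'-\theta=\mathcal O(\|v\|)$. Applying $\Pi$ and using $\Pi J(x)^T\to0$, we obtain $\Pi v(x+s)=\|v\|(d-Qd/\bar\sigma+o(1))$, which proves (7). ∎

By (6), test $i$ of RS takes the form
$$\bar\sigma+(1-\eta)\sigma_i-q_i+o(1)\ge0.\tag{9}$$

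By (7), a trial with small $\bar\sigma$ overshoots the Pareto set and increases $\|v\|$. The proofs below show that, at the edge of a hole in $X_\infty$, dominance would favor these trials. This would prevent $V_k$ from tending to zero, so no such hole can exist.

### 4.1 Any number of objectives

For $\ell\in(0,1/m)$, let $P_\ell:=\{x(\lambda):\lambda\in\Sigma,\ \lambda>\ell\mathbf 1\}$. We use the freedom that HOP leaves in the choice of the initial vector. At iteration $k$, RS starts from
$$\sigma=\omega\Bigl(b\mathbf 1+\frac{\gamma}{\max\{\theta_i(x),\ell\}}\,e_i\Bigr),\qquad i\equiv k\pmod m.\tag{10}$$
These vectors lie in a fixed positive box and have the form required in Proposition 2.

**Theorem 3.** *For every $m\ge2$ and $\ell\in(0,1/m)$ there are $\gamma,b,\delta,\eta,\nu\in(0,1)$, depending only on $m$ and $\ell$, with the following property. Let Assumptions 2 and 3 hold, let $\|\frac12\nabla^2f_i-I\|\le\nu$ on $P$ for all $i$, and use rule (10) with $|\omega-1|\le\nu$. If $X_\infty$ contains one point of $P_\ell$, then it contains all of $P_\ell$.*

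*Proof.* Choose $\gamma$ with $\frac{1-\ell}{2-\ell}<\gamma<\frac12$, so that $\Gamma_0:=\gamma+\frac{\gamma}{1-\ell}-1$ lies in $(0,\frac12)$. Set
$$A_1:=\frac1{\gamma+b}-1,\qquad A_2:=1-\frac b\ell,\qquad\delta:=b^2,$$
where $b>0$ is so small that $\gamma+b<\frac12$, $b<\ell^2\Gamma_0$ and $A_1A_2^{m-1}>1$. Next, choose $\zeta\in(0,b/8)$ such that
$$\frac b{\ell^2}+2\zeta<\Gamma_0,\qquad A:=\Bigl(\frac{b/8-\zeta}{b/8+\zeta}\Bigr)^{m/2}(A_1-\zeta)(A_2-\zeta)^{m-1}>1.\tag{11}$$
The values of $\eta$ and $\nu$ are fixed in Step 2. Suppose that $X_\infty$ meets $P_\ell$ but does not contain it.

*Step 1: a potential.* The set $P_\ell$ is connected and relatively open in $P$. So some $z_0\in X_\infty\cap P_\ell$ is a limit of points $z\in P_\ell\setminus X_\infty$. Let $x^*$ minimize $\|(F(\cdot)-F(z))_+\|$ over $X_\infty$. The minimum tends to zero as $z\to z_0$. By (3), we can therefore fix $z$ so that $x^*=x(\lambda)\in P_\ell$. Again by (3), the vector $F(x^*)-F(z)$ has both a positive and a negative entry. Define
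$$\Psi(u):=c_0\bigl(\|(u-F(z))_+\|^2+\|(u-F(x^*))_+\|^2\bigr),$$
with $c_0>0$ chosen so that $w:=\nabla\Psi(F(x^*))\in\Sigma$.

The function $\Psi$ is $C^1$ and nondecreasing, and $x^*$ is the unique minimizer of $\Psi\circ F$ on $X_\infty$. Since $w$ has a zero entry and $\lambda>\ell\mathbf 1$, some index $\hat\imath$ satisfies
$$w_{\hat\imath}/\lambda_{\hat\imath}\ge1/(1-\ell).\tag{12}$$
Let $y_k$ minimize $\Psi\circ F$ on $X_k$, with value $\psi_k$, and let $x_k$ be the parent of $y_{k+1}$. By (4) and Lemma 1(iii), both $y_k$ and $x_k$ tend to $x^*$. By Assumption 3, they are eventually nonstationary.

*Step 2: the calls of RS near $x^*$.* Let $i\equiv k\pmod m$. We first evaluate (5)–(7) and (9) at the nominal values $Q_j=I$, $\omega=1$, $\eta=0$, $\theta(x)=\lambda$, omitting the $o(1)$ terms.

The first vector is $\sigma^1=b\mathbf 1+(\gamma/\lambda_i)e_i$, with $\bar\sigma^1=\gamma+b$. The left-hand side of (9) equals $\gamma+2b-1<0$ for the objectives $j\ne i$. For objective $i$ it exceeds $\Gamma_0$, because $\lambda_i<1-\ell$. The second vector $\sigma^2$ therefore has entries $1/b$ for $j\ne i$, and its entry $i$ is unchanged and at most $1/b$. Since $2<\ell/b\le\bar\sigma^2\le1/b$, the second trial is accepted.

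For $h=1,2$, put
$$\Gamma_h:=\frac{\bar\sigma^h+w^T\sigma^h-1}{4(\bar\sigma^h)^2}.$$
From $0\le w^T\sigma^2\le\bar\sigma^2/\ell$, and from (12) with $4(\gamma+b)^2<1$, we obtain
$$b/8\le\Gamma_2\le b/\ell^2,\qquad\Gamma_1\ge\Gamma_0\ \text{ if }i=\hat\imath.\tag{13}$$

The nominal tests above are decided with margins depending only on $\ell,\gamma,b$. All the expressions involved are uniformly continuous in the data, for $w\in\Sigma$ and $\lambda\ge\ell\mathbf 1$. We can therefore fix $\eta,\nu>0$, depending only on $m$ and $\ell$, so that Lemma 3 gives the following for all nonstationary $x$ close enough to $x^*$. RS makes exactly two trials. For trial $h$, both
$$\Psi(F(x))-\Psi(F(x+s))\quad\text{and}\quad\Psi(F(x))-\Psi(F(x+s)+r)$$
differ from $\Gamma_h\|v(x)\|^2$ by at most $\zeta\|v(x)\|^2$, and $\|v(x+s)\|\ge(A_h-\zeta)\|v(x)\|$.

*Step 3: growth of $\|v(y_k)\|$.* By Lemma 1(ii), $\psi_{k+1}\le\Psi(F(x+s)+r)$ for every trial made at iteration $k$. With $\Gamma:=\max\{\Gamma_1,\Gamma_2\}\ge b/8$, we get for large $k$
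$$(\Gamma-\zeta)\|v(y_k)\|^2\le\psi_k-\psi_{k+1}\le\Psi(F(x_k))-\psi_{k+1}\le(\Gamma+\zeta)\|v(x_k)\|^2.$$
Since $A_1>A_2$, we always have $\|v(y_{k+1})\|\ge(A_2-\zeta)\|v(x_k)\|$.

If $k\equiv\hat\imath\pmod m$, then (11) and (13) give
$$\Psi(F(x_k))-\psi_{k+1}\ge(\Gamma_1-\zeta)\|v(x_k)\|^2>(\Gamma_2+\zeta)\|v(x_k)\|^2.$$
In that case $y_{k+1}$ is the first trial point of $x_k$, and $\|v(y_{k+1})\|\ge(A_1-\zeta)\|v(x_k)\|$.

Multiplying over $m$ consecutive iterations yields $\|v(y_{k+m})\|\ge A\|v(y_k)\|>0$ for all large $k$. Since $A>1$, this contradicts $V_k\to0$. ∎

**Remark 1.** The hypotheses on $F$ hold for $f_i(x)=\|x-a_i\|^2$, with affinely independent $a_i$ and $n\ge m$, and for all small $C^2$ perturbations of these functions. If $x_0\in X_0$ is close enough to a given point of $P_\ell$, then $X_\infty$ meets $P_\ell$ by Lemma 1(i) and (3). By Proposition 2, for almost every admissible $\omega$ and almost every $x_0$ in a neighborhood of $P_\ell$, the run started from $\{x_0\}$ recovers $P_\ell$. In particular, $\dim_HF(X_\infty)=m-1$.

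### 4.2 Two objectives with unequal curvature

Let $m=2$, and let the initial vectors be chosen arbitrarily in $[\sigma_l,\sigma_u]$. Write $x(t):=x((1-t,t))$. As $t$ increases, $f_1(x(t))$ strictly increases and $f_2(x(t))$ strictly decreases.

**Definition 3** (Unbalanced parameter). For $t\in(0,1)$, let $\alpha$ be the smallest eigenvalue of $Q$ and $\beta$ the largest eigenvalue of $Q_2$, both at $x(t)$. We call $t$ *unbalanced* if
$$\alpha>6\kappa,\qquad\text{where}\quad\kappa:=\frac{\max\{\|\sigma_u\|_\infty,2\beta\}}{(1-\eta)\delta}.$$

**Lemma 4.** *Let Assumption 2 hold and let $t$ be unbalanced. In every call of RS from a point $x$ close enough to $x(t)$:*

(i) *some trial satisfies $f_2(x)-f_2(x+s)-r_2\ge\|v(x)\|^2/(8\kappa)$;*

(ii) *every trial with $G:=f_2(x)-f_2(x+s)\ge\|v(x)\|^2/(8\kappa)$ satisfies $\|v(x+s)\|^2\ge8\kappa G$.*

*Proof.* Put $\kappa_0:=(1-\eta)\delta\kappa$. Initially $\bar\sigma\le\kappa_0$. Averaging (9) with the weights $\lambda$ shows that the accepted trial has $\bar\sigma>3\kappa$. A rejection multiplies $\bar\sigma$ by at most $1/\delta$, so some trial has
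$$2\beta\le\kappa_0\le\bar\sigma\le(1-\eta)\kappa.$$
By (5) and (6), this trial satisfies
$$f_2(x)-f_2(x+s)-r_2\ge\tfrac12\bar\sigma\|s\|^2=(1+o(1))\|v(x)\|^2/(8\bar\sigma),$$
which proves (i).

By (9), the parameter $\sigma_2$ is increased only when $(1-\eta)\sigma_2<\beta$. Hence $\sigma_2\le\kappa$ in all trials. Since $q_2\ge\mu/2$, equation (6) gives $G\le(\bar\sigma+\kappa)\|s\|^2$. If $\bar\sigma\ge3\kappa$, then (5) implies $G\le(1+o(1))\|v(x)\|^2/(9\kappa)$. So a trial as in (ii) has $\bar\sigma<3\kappa$ and $G\le4\kappa\|s\|^2$. By (5) and (7),
$$\|v(x+s)\|\ge(2(\alpha-\bar\sigma)-o(1))\|s\|\ge6\kappa\|s\|,$$
and (ii) follows. ∎

**Theorem 4.** *Let $m=2$ and let Assumptions 2 and 3 hold. If every $t\in[t_0,t_1]\subset(0,1)$ is unbalanced and $x(t_0)\in X_\infty$, then $x(t)\in X_\infty$ for all $t\in[t_0,t_1]$.*

*Proof.* Fix $t\in(t_0,t_1]$ and define
$$E_k(t):=\min\{f_2(y):y\in X_k,\ f_1(y)\le f_1(x(t))\}-f_2(x(t)).\tag{14}$$
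By (4) and Lemma 1(i), this quantity is well defined and nonincreasing for large $k$. Let $y_k$ attain the minimum, and let $x_k$ be the parent of $y_{k+1}$.

Call a nonstationary point $x\in X_k$ *interior* if $f_1(x)\le f_1(x(t))$ and all its trials at iteration $k$ satisfy $f_1(x+s)+r_1\le f_1(x(t))$. For an interior point $x$ in a neighborhood given by Lemma 4, Lemmas 1(ii) and 4(i) yield
$$f_2(x)-f_2(y_{k+1})\ge\|v(x)\|^2/(8\kappa).$$
Suppose that $y_k$ and $x_k$ lie in one such neighborhood. Taking $x=y_k$ gives (15) below. Taking $x=x_k$, and using Lemma 4(ii) and $f_2(x_k)\ge f_2(y_k)$, gives (16):
$$8\kappa(E_k-E_{k+1})\ge\|v(y_k)\|^2\quad\text{if $y_k$ is interior},\tag{15}$$
$$\|v(y_{k+1})\|^2\ge8\kappa(E_k-E_{k+1})\quad\text{if $x_k$ is interior}.\tag{16}$$

Now suppose that $x(t)\notin X_\infty$. Let $t^*\in[t_0,t)$ be the largest parameter below $t$ with $x(t^*)\in X_\infty$. By (4), $y_k\to x(t^*)$, and hence $x_k\to x(t^*)$. Since $f_1(x(t^*))<f_1(x(t))$, Assumption 3 and (5) show that both points are eventually interior. Then (15) and (16) give $\|v(y_{k+1})\|\ge\|v(y_k)\|>0$ for all large $k$, contradicting $V_k\to0$. ∎

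The quantity (14) measures how well $X_k$ covers the front at $x(t)$. We can bound it if no trial lands unusually close to the Pareto set, which is ensured by the nonresonance condition in the next theorem. Note that $\mathcal S$ is finite when RS always starts from the same vector.

**Theorem 5.** *In the setting of Theorem 4, suppose that $(1-t)\sigma_1+t\sigma_2$ is not an eigenvalue of $Q$ at $x(t)$ for any $t\in[t_0,t_1]$ and $\sigma\in\mathcal S$. For every $t'\in(t_0,t_1)$ there are $c,C>0$ and $\rho\in(0,1)$ such that, for all large $k$,*
$$\sup_{t\in[t',t_1]}E_k(t)\le C\min\{\rho^k,V_k^2\},\qquad|X_k|\ge c\max\{\rho^{-k},V_k^{-2}\}.$$
*In particular, reaching $V_k\le\epsilon$ takes $\Omega(\epsilon^{-2})$ evaluations.*

*Proof.* We keep the notation of the previous proof. All constants are independent of $t\in[t',t_1]$. By (3) and Assumption 3, $E_k>0$. By Theorem 4 and (4), $X_k$ approximates the points $x(t-h)$ for any small fixed $h>0$, so $E_k\to0$ uniformly in $t$. By (3), both $y_k$ and $x_k$ then tend to $x(t)$ uniformly.

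Using Lemma 3 and the eigenvalue hypothesis, cover the arc by finitely many open sets on which Lemma 4 holds and all trials satisfy
$$\|s\|\ge c\|v(x)\|,\qquad\|v(x+s)\|\ge c\|v(x)\|,\qquad|f_1(x+s)-f_1(x)|+r_1\le C\|v(x)\|^2.\tag{17}$$
There is $K$ such that, for $k\ge K$, the points $x_k$ and $y_k$ are nonstationary and lie in a common member of the cover, and $\theta_2(y_k)\ge t_0$. The accepted trial from $y_k$ gives
$$E_k-E_{k+1}\ge c\|v(y_k)\|^2.\tag{18}$$
For $\theta=\theta(y_k)$, strong convexity gives $f_\theta(y_k)-f_\theta(x(t))\le\|v(y_k)\|^2/(2\mu)$. Hence
$$E_k\le C\bigl(\|v(y_k)\|^2+f_1(x(t))-f_1(y_k)\bigr).\tag{19}$$

Set $R_k:=\|v(y_k)\|^2/E_k$. There are three cases.

- *Both $x_k$ and $y_k$ are interior.* Then $R_{k+1}\ge R_k$ by (15) and (16).
- *$x_k$ is not interior.* By (17), $f_1(x(t))-f_1(y_{k+1})\le C\|v(x_k)\|^2\le C\|v(y_{k+1})\|^2$. Then $R_{k+1}\ge c$ by (19).
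- *$x_k$ is interior and $y_k$ is not.* By (17) and (19), $E_k\le C\|v(y_k)\|^2$. Then (16) and (18) give $\|v(y_{k+1})\|^2\ge cE_k\ge cE_{k+1}$.

Thus $R_{k+1}\ge\min\{R_k,c\}$. Since $X_K$ is finite, $R_K$ has a positive lower bound independent of $t$. We conclude that $E_k\le C\|v(y_k)\|^2\le CV_k^2$. By (18), this also gives $E_{k+1}\le\rho E_k$ for some $\rho<1$.

Finally, let $E:=\sup_{t\in[t',t_1]}E_k(t)$. The intervals $[f_2(y)-E,f_2(y)]$, for $y\in X_k$, cover $[f_2(x(t_1)),f_2(x(t'))]$. Hence $|X_k|\ge c/E$. Since $X_\infty$ is infinite, $V_k>0$ for all $k$, so the first $k$ with $V_k\le\epsilon$ tends to infinity as $\epsilon\to0$. Each point of $X_k$ costs an evaluation, which proves the last claim. ∎

## 5 An example

Let $n=m=2$ and
$$f_1(u,z)=u^2+5000z^2,\qquad f_2(u,z)=(u-1)^2+z^2.$$
The Pareto set consists of the points $x(t)=(t,0)$ with $0\le t\le1$. Take $\eta=\delta=1/2$, $\sigma_l=\sigma_u=\mathbf 1$ and the single starting point $x_0=(0.005,\,0.0001)$.

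**Order $p\ge2$.** The Taylor polynomials are exact, so $M_i(s)\le0$ implies that every trial is accepted. Every $X_k$ is a single point, and so is $X_\infty$.

**Order $p=1$.** With $\sigma_2=1$ we have $f_2(x+s)-f_2(x)=M_2(s)\le-(\xi^T\sigma)\|s\|^2\le-\|s\|^2$. So $\sigma_2$ is never increased, and every vector used has the form $(2^j,1)$.

By (1), a trial multiplies $z$ by $\xi_1(2^j-5000)/(\xi^T\sigma)$. This factor vanishes only if $\xi_1=0$, and then the trial point is the endpoint $x(1)$. Hence Assumption 3 holds.

We have $Q=5000(1-t)+t$, $\beta=1$ and $\kappa=8$, so every $t\in(0,0.99]$ is unbalanced. The set $X_\infty$ contains a point $x(t_0)$ with $F(x(t_0))\le F(x_0)$, which forces $0<t_0<0.01$. By Theorem 4,
$$X_\infty\supseteq[0.01,\,0.99]\times\{0\}.$$
Since $Q-\bar\sigma=(1-t)(5000-2^j)\ne0$, Theorem 5 applies as well.

**Equal curvatures.** Replace $5000$ by $1$, keep $p=1$, and start RS from any positive multiple of $\mathbf 1$. All steps are then parallel to the $z$-axis and change both objectives by the same amount. No rejected point is stored, and $X_k$ remains a single point. Thus $p=1$ alone does not guarantee any spreading.

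## 6 Conclusions

The order of the model determines whether HOP can reconstruct a front. For $p\ge2$, short steps are eventually accepted near strict points, the set stops branching, and generically no $(m-1)$-dimensional piece of the front is recovered. For $p=1$, rejections can persist at every scale and fill such a piece from one starting point.

This agrees with the experiments in [1, Section 6], where $p=1$ most often gives the best hypervolume and several runs with $p=2$ end with only a few points. Those experiments warm-start the regularization parameters, however, so they need not satisfy the hypotheses of Section 4. We have not treated inexact model minimizers. It also remains open whether the perturbation in Theorem 2 is needed, and what the limit set looks like for $p=1$ when the curvatures differ only moderately.
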